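# Hypothesis Boosting with Narrow Filters.

Claude

*Autonomous unpublished manuscript*

In this paper we study the *Filter Width Problem*. Informally, it asks how accurate a boosting algorithm can be if it may show each training example to only $k$ of its earlier hypotheses before deciding whether to keep the example.

The problem is suggested by the end of Kearns's note [K88], which posed the boosting question and left three candidate algorithms to be proved or refuted. Algorithm $A_1$ keeps an example when all earlier hypotheses fail on it, $A_2$ when most of them do, and $A_3$ when one of them, chosen at random for the current run, does. The note also asks whether the achievable accuracies form a discrete hierarchy.

Schapire [S90] showed that unrestricted filters leave no such hierarchy. Freund [F95] then found the least error attainable with $T$ calls to a weak learner of advantage $\gamma$. His filter, like later ones such as that of [BS07], evaluates all the earlier hypotheses, of which there are $\Theta(\gamma^{-2}\ln\frac1\epsilon)$ for final error $\epsilon$. The closest work on narrow filters that we know of is [SAH23], in the setting of dynamic benchmarks. It shows that training on mixtures of the errors of single models reduces error $\alpha$ to order $\alpha^2$, and that a weighted vote can stall there.

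We show that the three algorithms of [K88] all fail, but that they mark the corners of a single family. For every budget of calls, width and acceptance rate, this family contains a booster with the optimal error exponent, and our main result (Theorem 2) gives that exponent in closed form. In particular, Freund's optimal exponent is attained by consulting a fraction $2\gamma/(1+2\gamma)$ of the hypotheses, and by no smaller fraction. We also show that limiting the width does produce a discrete hierarchy of accuracies, and we compute every level exactly (Theorem 4). We begin with the definitions.

Labels are $\pm1$, the target is $c$, and examples come from a distribution $D$. A hypothesis *fails* on $x$ if it disagrees with $c(x)$. Fix $0<\alpha<\frac12$ and put $\gamma=\frac12-\alpha$. Given any distribution, the *weak learner* returns a hypothesis whose error on it is at most $\alpha$.

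A *filter of width* $k$ is a randomized procedure that is told $c(x)$, evaluates at most $k$ earlier hypotheses at $x$, and then accepts or rejects $x$. It may choose these hypotheses adaptively, and it uses new coins for each example. Its *rate* is the probability that it accepts an example drawn from $D$. A *call* runs the weak learner on $D$ conditioned on acceptance.

A $(T,k,\rho)$*-booster* makes at most $T$ calls, each through a filter of width $k$ whose rate is positive and at least $\rho$. It outputs an arbitrary, possibly randomized, function of the values of the hypotheses it has received. As in the filtering model of [LS13], it sees examples only through their labels and these values. We let it know their joint distribution exactly. We write $\mathrm{err}(T,k,\rho)$ for the infimum of the errors that such boosters can guarantee for all $c$, all $D$ and all weak learners.

Let $d(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$. We use the Chernoff bound $\Pr[\mathrm{Bin}(n,q)\ge nu]\le e^{-n\,d(u\|q)}$, valid for $u\ge q$. Finally, let
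$$M_n(q)=\Pr[\mathrm{Bin}(n,q)>n/2]+\tfrac12\Pr[\mathrm{Bin}(n,q)=n/2].$$
This is the error of a majority of $n$ voters who fail independently with probability $q$.

We first dispose of the three original algorithms. The counterexample uses a weak learner that meets the two-sided definition of [K88], with failure probability $\delta$ per call.

**Theorem 1.** There are an efficient weak learner for the class of single variables, and a distribution on three variables, with the following property. For every number $T$ of calls, each of $A_1$, $A_2$ and $A_3$ ends with error at least $\alpha^2/4$, with probability at least $1-T\delta$.

**Proof:** The learner outputs the first variable whose observed error is at most $3\alpha/4$ on both the positive and the negative examples. The target always qualifies. With a large enough sample, and except with probability $\delta$, all observed errors are within $\alpha/4$ of the true ones.

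Let $a=\alpha/2$, and let the target $x_3$ be uniform. Independently of $x_3$, with probability $a$ only $x_1$ is wrong; call this region $R_1$. With probability $a^2$ only $x_2$ is wrong; call this region $R_2$. Otherwise both are right.

The first call returns $x_1$. As long as only $x_1$ and $x_2$ have been returned, each algorithm conditions on $R_1$, $R_2$ or $R_1\cup R_2$, or else accepts nothing and cannot continue. This holds whether ties count as failures, count as successes, or are settled by a fair coin. On $R_1$ the variable $x_2$ is perfect, on $R_2$ the variable $x_1$ is perfect, and on $R_1\cup R_2$ the error of $x_2$ is $a/(1+a)$. So $x_3$ is never returned.

Each of the two values of $(x_1,x_2)$ with $x_1\ne x_2$ occurs with each label with probability at least $a^2/2$. Hence every function of $(x_1,x_2)$ has error at least $a^2$. ♠

We now repair the algorithms in two ways. We draw a new random committee for every example, and we let hypotheses that have not yet been trained vote by tossing coins.

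Algorithm COMMITTEE has $T>k$ *seats*, all initially vacant. Whenever a vacant seat is consulted, it fails independently with probability $\alpha$. Put $K=k+1$, and fix a function $\varphi:\{0,\dots,K\}\to[0,\infty)$ whose increments lie in $[0,1]$. Round $s=1,\dots,T$ uses the following filter:

> Choose $k$ of the seats other than $s$, uniformly and without replacement. If $J$ of them fail on the example, accept it with probability $\varphi(J+1)-\varphi(J)$.

If the rate is positive and at least $\rho$, call the weak learner and put its hypothesis in seat $s$. Otherwise fill seat $s$ with the hypothesis that tosses a fair coin. At the end, output the majority of the $T$ seats, breaking ties at random.

Two earlier ideas meet here. Simulating future hypotheses by coins is the idea behind [F95], and $T=K$ with a suitable $\varphi$ is Freund's algorithm. Bounding a tail through the failures of a small random subset comes from the proofs of Chernoff bounds in [SSS95] and [IK10].

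**Lemma 1.** Let $\Phi$ be the expected value of $\varphi$ at the number of failures among $K$ random distinct seats, on an example drawn from $D$. When COMMITTEE ends,
$$\Phi\le \mathbf E\,\varphi(\mathrm{Bin}(K,\alpha))+\gamma K\rho .$$
Let $Y$ count the marked seats among $K$ random distinct seats when $\lceil T/2\rceil$ seats are marked. Then the error of COMMITTEE is at most
$$\frac{\mathbf E\,\varphi(\mathrm{Bin}(K,\alpha))+\gamma K\rho}{\mathbf E\,\varphi(Y)} .$$

**Proof:** Initially $\Phi=\mathbf E\,\varphi(\mathrm{Bin}(K,\alpha))$. Filling seat $s$ affects only the subsets that contain $s$, and these have probability $K/T$.

Suppose that $J$ of the other $k$ members fail on $x$, and that seat $s$ fails on $x$ with probability $f(x)$. The expected value of $\varphi$ is then $\varphi(J)+f(x)\big(\varphi(J+1)-\varphi(J)\big)$. Thus, if the filter of round $s$ accepts $x$ with probability $A(x)$, filling the seat changes $\Phi$ by exactly
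$$\frac KT\,\mathbf E\big[A(x)(f(x)-\alpha)\big].$$
This is at most $0$ if the weak learner was called. Otherwise $f=\frac12$ and $\mathbf E A\le\rho$, so it is at most $\gamma K\rho/T$. Summing over the rounds gives the first claim.

When the majority errs, at least $\lceil T/2\rceil$ seats fail. Since $\varphi$ is nonnegative and nondecreasing, $\Phi$ is at least the error times $\mathbf E\,\varphi(Y)$. ♠

We will mostly use $\varphi_t(J)=\max(J-t,0)$, whose filter accepts when at least $t$ members fail. The choice $k=T-1$, $t=k$ gives the training distributions of $A_1$. The choice $k=t=1$ is a form of $A_3$. For odd $T$, the choice $k=T-1$, $t=k/2$ is $A_2$ with the vacant seats voting. Lemma 1 bounds its error by $Te^{-2\gamma^2T}+\gamma T\rho$, so this version of $A_2$ is a correct booster.

The only thing COMMITTEE needs to know about $D$ is whether a rate is small. For $\rho>0$, a sample of $O(\rho^{-1}\ln(T/\delta))$ examples per round separates rates below $\rho$ from rates above $2\rho$. Using this test doubles the term $\gamma K\rho$. So the algorithm runs in time polynomial in $T$, $1/\rho$ and the running time of the weak learner.

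We turn to lower bounds. Freund's adversary makes the hypotheses fail independently. Ours does the same, but first gives each example a hidden difficulty, which a narrow filter cannot estimate well. Let $b_q(j)=\binom kj q^j(1-q)^{k-j}$. Call a function $w$ *admissible* if $w(q)=\sum_{j=0}^k a_j b_q(j)$ with all $a_j\in[0,1]$.

**Lemma 2.** Let $\mu$ be a finitely supported distribution on $[0,1]$. Suppose that
$$\mathbf E_{q\sim\mu}\big[(q-\alpha)w(q)\big]\le0 \tag{1}$$
for every admissible $w$ with $\mathbf E_\mu w\ge\rho$. Then $\mathrm{err}(T,k,\rho)\ge\mu(\beta)M_T(\beta)$ for every $\beta\le\frac12$.

**Proof:** Let the target $x_0$ be uniform, and independently draw $q$ from $\mu$. Given these, let $x_1,\dots,x_T$ disagree with $x_0$ independently with probability $q$. The $s$th call returns the variable $x_s$.

Given $q$, the failures of the successive distinct variables read by a filter are independent coins of bias $q$. They are also independent of the label and of the filter's own coins. Pad them to $k$ coins. Given that $j$ of these are failures, their arrangement is uniform, so the acceptance probability $a_j$ does not depend on $q$.

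Hence the filter accepts with probability $w(q)$ for some admissible $w$, and its rate is $\mathbf E_\mu w$. The new variable $x_s$ has filtered error $\mathbf E_\mu[q\,w(q)]/\mathbf E_\mu w$, which is at most $\alpha$ by (1). So every reply is legal.

Conditioned on $q=\beta$, the Bayes rule for predicting $x_0$ from $x_1,\dots,x_T$ is the majority vote, and its error is $M_T(\beta)$. ♠

The same variable $x_s$ is a legal reply to all the filters available at step $s$. So, as in [LS13], these bounds persist if $T$ counts rounds of arbitrarily many parallel calls.

Our main theorem says that the two lemmas give the same exponent for all values of the three resources.

**Theorem 2.** Let $1\le k<T$ and $0\le\rho\le1$. If $\rho>e^{-k\,d(1/2\|\alpha)}$, put $\mathcal E=\ln\frac1\rho$. Otherwise let $z$ be the largest number in $[\frac12,1]$ for which
$$e^{-k\,d(z\|\alpha)}\ge\rho\qquad\text{and}\qquad \beta:=\frac{T/2-kz}{T-k}\ge\alpha ,$$
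and put
$$\mathcal E=T\,d(\tfrac12\|\alpha)-(T-k)\,d(\beta\|\alpha).$$
Then, for an absolute constant $C$,
$$(\alpha/T)^{C}e^{-\mathcal E}\ \le\ \mathrm{err}(T,k,\rho)\ \le\ T^{C}e^{-\mathcal E}.$$
The upper bound is attained by COMMITTEE with some $\varphi_t$.

**Proof:** In the first case put $z=\beta=\frac12$. In both cases $kz+(T-k)\beta=T/2$ and $\alpha\le\beta\le\frac12$. The terms in $\ln v$ and $\ln(1-v)$ therefore cancel in
$$\Gamma=k\,d(z\|v)+(T-k)\,d(\beta\|v)-T\,d(\tfrac12\|v),$$
so $\Gamma$ does not depend on $v\in(0,1)$. In the first case $\Gamma=0$. In the second case, taking $v=\alpha$ and then $v=\beta$ gives
$$\mathcal E=k\,d(z\|\alpha)-\Gamma=\ln\Lambda+T\,d(\tfrac12\|\beta),\qquad\text{where }\ \Lambda=e^{k\,d(z\|\alpha)-k\,d(z\|\beta)}\ge1. \tag{2}$$

For the upper bound, let $j=\lceil kz\rceil$ and $n=\lceil T/2\rceil$, and apply Lemma 1 with $\varphi=\varphi_{j-1}$. Note that $1\le j\le k$. If at least $j$ of $K$ members fail, deleting a random member leaves at least $j$ failures with probability at least $1/K$. Hence
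$$\mathbf E\,\varphi(\mathrm{Bin}(K,\alpha))\le K\Pr[\mathrm{Bin}(K,\alpha)\ge j]\le K^2\Pr[\mathrm{Bin}(k,\alpha)\ge j]\le K^2e^{-k\,d(z\|\alpha)} .$$

To bound the denominator we use the following estimate, for integers $0\le i\le N$ with $N\ge1$, and $u\in[0,1]$ with $|i-Nu|\le1$:
$$\binom Ni2^{-N}\ge\frac{e^{-N d(u\|1/2)}}{eN(N+1)} .$$
Indeed, if $H$ is the binary entropy in nats, then $\binom Ni\ge e^{NH(i/N)}/(N+1)$. Moreover $NH$ changes by at most $1+\ln N$ when its argument moves by at most $1/N$.

We have $0\le n-j\le T-k$ and $|n-j-(T-k)\beta|\le1$. The event that exactly $j$ of the first $k$ chosen seats are marked forces $\varphi(Y)\ge1$. Using the estimate twice, and $v=\frac12$ in $\Gamma$, we get
$$\mathbf E\,\varphi(Y)\ge\frac{\binom kj\binom{T-k}{n-j}}{\binom Tn}\ge\binom kj2^{-k}\binom{T-k}{n-j}2^{-(T-k)}\ge T^{-O(1)}e^{-\Gamma}.$$
So the error is at most $T^{O(1)}e^{\Gamma}\big(e^{-k\,d(z\|\alpha)}+\rho\big)$. In both cases this is at most $T^{O(1)}e^{-\mathcal E}$.

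For the lower bound in the first case, let $\mu$ put mass $2\alpha\rho$ on $\frac12$ and the rest on $0$. Then $\mathbf E_\mu[q\,w(q)]\le\alpha\rho$, so (1) holds. Lemma 2 gives error at least $\alpha\rho$.

In the second case, the term with $n$ failures alone gives
$$M_T(\beta)\ge\frac{\sqrt\alpha}{2(T+1)}\,e^{-T d(1/2\|\beta)} .$$
By (2) and Lemma 2, it is enough to find $\mu$ satisfying (1) with $\mu(\beta)\ge p$, where $p=\alpha/(8T\Lambda)$. If $\beta=\alpha$, take the point mass at $\alpha$.

Otherwise the maximality of $z$ implies that $z=1$ or $e^{-k\,d(z\|\alpha)}=\rho$. Let $\mu$ put mass $p$ on $\beta$ and the rest on $a=\alpha(1-1/T)$. Let $w$ be admissible with $\mathbf E_\mu w\ge\rho$. We make three observations.

- The ratio $b_\beta(i)/b_\alpha(i)$ increases with $i$, and is at most $\Lambda$ for $i\le kz$.
- The sum of $b_\beta(i)$ over $i>kz$ is zero if $z=1$. Otherwise it is at most $e^{-k\,d(z\|\beta)}=\Lambda\rho$.
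- For all $i$ we have $b_\alpha(i)\le(1-1/T)^{-k}b_a(i)\le3b_a(i)$.

Together they give $w(\beta)\le\Lambda(3w(a)+\rho)$. Since $\rho\le w(a)+p\,w(\beta)$ and $p\Lambda\le\frac12$, it follows that $w(\beta)\le8\Lambda w(a)$. Therefore
$$p(\beta-\alpha)w(\beta)\le4p\Lambda\,w(a)=\frac{\alpha}{2T}\,w(a)\le(1-p)(\alpha-a)w(a),$$
which is (1). ♠

The first term of $\mathcal E$ is Freund's exponent, and the second is the loss caused by restricting the filters. When the rate is unrestricted, the loss vanishes exactly when
$$\frac kT\ge\frac{\gamma}{1-\alpha}=\frac{2\gamma}{1+2\gamma}.$$
At this threshold the filter asks, essentially, that the whole of a random committee fail. It is thus a hybrid of $A_1$ and $A_3$.

The factors polynomial in $T$ make Theorem 2 uninformative when $\gamma$ is small and the desired error is a constant. The next theorem covers that range as well.

**Theorem 3.** Let $\gamma\le\frac18$, $\epsilon\le10^{-8}$ and $0<\rho\le\epsilon^2$. The least width with which error $\epsilon$ can be guaranteed at rate $\rho$ is
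$$\Theta\!\left(\frac{\ln(1/\epsilon)}{\gamma}+\frac{\ln^2(1/\epsilon)}{\gamma^2\ln(1/\rho)}\right).$$
The upper bound uses a number of calls polynomial in $1/\gamma$ and $\ln\frac1\epsilon$. The lower bound holds for any number of calls.

**Proof:** Put $L=\ln\frac1\epsilon$ and $r=\ln\frac1\rho$, so that $r\ge2L$.

For the upper bound let $\tau=\lceil L/\gamma\rceil$, and let $K$ be the least even integer that is at least $\max(16\tau,\,256\tau^2/r)$. Take $T=4K^2$ and $\varphi=\varphi_{K/2+\tau}$. Put $S=\mathbf E\,\varphi(\mathrm{Bin}(K,\frac12))$.

For $j\ge K/2+\tau$ we have $(1-2\gamma)^j(1+2\gamma)^{K-j}\le e^{-4\gamma\tau}$. Hence $\mathbf E\,\varphi(\mathrm{Bin}(K,\alpha))\le\epsilon^4S$.

When half the seats are marked, each pattern of marks on $K$ random seats has probability at least $(\frac12-\frac KT)^K\ge2^{-K}/2$. Hence $\mathbf E\,\varphi(Y)\ge S/2$.

Finally, for even $K$ and integers $0\le u\le K/8$, we have $\Pr[\mathrm{Bin}(K,\frac12)\ge K/2+u]\ge\frac1{15}e^{-16u^2/K}$ [MV08, Proposition 7.3.2]. Taking $u=2\tau$ gives $S\ge\tau\rho^{1/4}/15$.

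Since $\gamma K/\tau\le259$, Lemma 1 bounds the error by
$$2\epsilon^4+30\,\frac{\gamma K}{\tau}\,\rho^{3/4}\le2\epsilon^4+8000\,\epsilon^{3/2}\le\epsilon .$$

For the lower bound let $\mu$ put mass $p=3\epsilon$ on $\frac12$ and the rest on $a=\frac12-2\gamma$. If width $k$ guarantees error $\epsilon<p/2$, the hypothesis of Lemma 2 must fail. So some admissible $w$ with $\mathbf E_\mu w\ge\rho$ has $p\,w(\frac12)>(1-p)w(a)$. It follows that $w(\frac12)\ge\rho$ and $w(a)/w(\frac12)<e^{-L/2}$.

Let $J$ take the value $j$ with probability $a_jb_{1/2}(j)/w(\frac12)$. Then
$$\frac{w(a)}{w(1/2)}=\mathbf E\big[(1-4\gamma)^J(1+4\gamma)^{k-J}\big]. \tag{3}$$
The right side is at least $(1-4\gamma)^k\ge e^{-6\gamma k}$, so $k\ge L/(12\gamma)$.

Also, for every $s>0$, Jensen's inequality and Hoeffding's lemma give
$$e^{s(\mathbf EJ-k/2)}\le\mathbf E\,e^{s(J-k/2)}\le e^{s^2k/8}/\rho .$$
Optimizing over $s$ yields $\mathbf EJ-k/2\le\sqrt{kr/2}$. Applying Jensen's inequality to (3), we obtain
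$$\frac L2\le-\frac k2\ln(1-16\gamma^2)+\sqrt{\frac{kr}2}\,\ln\frac{1+4\gamma}{1-4\gamma}\le10\gamma^2k+7\gamma\sqrt{kr}.$$
One of the last two terms is at least $L/4$. Since $r\ge2L$, either alternative gives $k\ge L^2/(784\gamma^2r)$. ♠

For constant $\epsilon$, the necessary width thus falls from order $1/\gamma^2$ at constant rate to order $1/\gamma$ at rate $e^{-\Theta(1/\gamma)}$, and no further.

We now fix the width and let the number of calls grow without limit. Here the answer can be found exactly.

**Theorem 4.** For every $k\ge1$,
$$\inf_T\ \mathrm{err}(T,k,0)\ =\ e_k\ :=\ \frac12\left(1+\frac{2\gamma\,(k+1)^{k+1}}{k^k\,(1-2\gamma)^{k+1}}\right)^{-1}.$$
In particular $\alpha>e_1>e_2>\cdots>0$, and $e_k\to0$.

**Proof:** Let $g(q)=q^k(q-\alpha)$. Its minimum on $[0,1]$ is attained at $a=k\alpha/(k+1)$ and equals $-G$, where $G=k^k\alpha^{k+1}/(k+1)^{k+1}$. Put $B=g(\frac12)=\gamma2^{-k}$. Then $e_k=G/(2(G+B))$.

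For the lower bound let $\mu$ put mass $p=G/(G+B)$ on $\frac12$ and the rest on $a$. Since $a<\frac12$, for every $j\le k$ we have
$$(1-p)(\alpha-a)\,a^j(1-a)^{k-j}\ \ge\ (1-p)G\ =\ p\gamma2^{-k}.$$
Multiplying by $a_j\binom kj$ and summing gives (1) for every admissible $w$. By Lemma 2 the error is at least $p/2=e_k$.

For the upper bound fix $N$, and put $\eta=1/((k+1)\sqrt N)$. We maintain a distribution $\lambda_s$ over hypotheses, where $\lambda_1$ is concentrated on the result of an unfiltered call. In round $s=1,\dots,N$, the filter draws $k$ hypotheses independently from $\lambda_s$ and accepts if all of them fail. If the call returns $h$, then $\lambda_{s+1}$ gives weight $1-\eta$ to $\lambda_s$ and weight $\eta$ to $h$.

Let $q_s(x)$ be the $\lambda_s$-weight of the hypotheses that fail on $x$, and let $f(x)$ indicate that $h$ fails on $x$. The filter accepts with probability $q_s^k$, so $\mathbf E[q_s^k(f-\alpha)]\le0$. Since $q_{s+1}=q_s+\eta(f-q_s)$, Taylor's theorem gives
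$$\mathbf E\,q_{s+1}^{k+1}\le\mathbf E\,q_s^{k+1}-(k+1)\eta\,\mathbf E\,g(q_s)+\tfrac12k(k+1)\eta^2 .$$
Summing over $s$ shows that the average of $\mathbf E\,g(q_s)$ is at most $2/\sqrt N$. Choose an $s$ with $\mathbf E\,g(q_s)\le2/\sqrt N$. (If some filter has rate zero, then $q_s=0$ almost surely, and we stop and choose that $s$.)

It remains to choose the voting rule. Put $u(q)=(g(q)+G)/(2(G+B))$, which is nonnegative. We have
$$g(q)+g(1-q)=\gamma\big(q^k+(1-q)^k\big)+(q-\tfrac12)\big(q^k-(1-q)^k\big)\ge2B,$$
so $u(q)+u(1-q)\ge1$. Therefore the function
$$\psi(q)=\frac{u(q)}{u(q)+u(1-q)}$$
satisfies $\psi\le u$ and $\psi(q)+\psi(1-q)=1$.

When hypotheses of total $\lambda_s$-weight $v$ vote $+1$, predict $+1$ with probability $\psi(v)$. Whatever the label of $x$, this rule errs with probability $\psi(q_s(x))$. Its error is therefore at most
$$\mathbf E\,u(q_s)\le e_k+\frac1{(G+B)\sqrt N},$$
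which tends to $e_k$. ♠

Weighting examples by a power of their number of failures goes back to Breiman's arc-x4 [B98], and viewing this as gradient descent goes back to [MBBF99]. Theorem 4 gives the exact worst-case limit of such weights, and shows that no other filter of the same width does better.

The first level is $e_1=\alpha^2/(2(1-\alpha)^2)$. This supplies, in our model, the exact constant for the quadratic behavior found in [SAH23]. For small $\gamma$ it equals $\frac12-4\gamma+O(\gamma^2)$, so consulting a single hypothesis quadruples the advantage. For $\alpha=.4$ the first three levels are about $.222$, $.137$ and $.089$.

The filter of $A_3$ differs from our filter of width one in a small but decisive way: it chooses its hypothesis once per run, whereas ours chooses once per example. Call a filter *fixed* if the $k$ hypotheses it may consult are the same throughout the call. For instance, any filter that remembers only the last $k$ hypotheses is fixed.

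**Theorem 5.** With fixed filters of width $k$, unrestricted rate, and any number $T\ge k+1$ of calls, the least error that can be guaranteed is exactly $M_{k+1}(\alpha)$.

**Proof:** The upper bound is Freund's. In Lemma 1 take $K$ seats and $\rho=0$, and let $\varphi(J)$ be $0$, $\frac12$ or $1$ according as $J$ is below, at or above $K/2$. Then $\Phi$ is the error of the vote, and it is at most $M_K(\alpha)$.

For the lower bound take a uniform target, and $k+1$ variables that disagree with it independently with probability $\alpha$. Any fixed filter ignores one of these variables. That variable still has error $\alpha$ after filtering, so the weak learner may return it. The booster never obtains anything else, and its error is at least the Bayes error $M_{k+1}(\alpha)$. ♠

Since $M_2(\alpha)=\alpha$, no way of combining the hypotheses of $A_3$ can guarantee any improvement. More generally, as $\gamma\to0$, fixed committees of size $k$ multiply the advantage by $\Theta(\sqrt k)$. Committees redrawn for each example multiply it by $(k+1)^{k+1}/k^k$, which is about $ek$.

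We conclude with the limits of these results. First, narrow filters reject more examples, so we claim no saving in total running time. The gain is in the number of hypotheses that must judge each example. Second, for finite $T$ the bounds of Theorem 2 differ by a polynomial factor, which we have not removed. Third, our lower bounds concern algorithms that know an example only through its label and the weak hypotheses. As [K88] points out about arguments of this kind, they leave open what a learner could do by exploiting the concept class directly.

**Bibliography.**

[B98] L. Breiman, "Arcing classifiers", *Annals of Statistics*, 26(3), 1998.

[BS07] J. Bradley, R. Schapire, "FilterBoost: regression and classification on large datasets", *NIPS*, 2007.

[F95] Y. Freund, "Boosting a weak learning algorithm by majority", *Information and Computation*, 121(2), 1995.

[IK10] R. Impagliazzo, V. Kabanets, "Constructive proofs of concentration bounds", *RANDOM*, 2010.

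[K88] M. Kearns, "Thoughts on hypothesis boosting", Machine Learning class project, December 1988.

[LS13] P. Long, R. Servedio, "Algorithms and hardness results for parallel large margin learning", *JMLR*, 14, 2013.

[MBBF99] L. Mason, J. Baxter, P. Bartlett, M. Frean, "Boosting algorithms as gradient descent", *NIPS*, 1999.

[MV08] J. Matoušek, J. Vondrák, *The Probabilistic Method*, lecture notes, Charles University, 2008.

[S90] R. Schapire, "The strength of weak learnability", *Machine Learning*, 5(2), 1990.

[SAH23] A. Shirali, R. Abebe, M. Hardt, "A theory of dynamic benchmarks", *ICLR*, 2023.

[SSS95] J. Schmidt, A. Siegel, A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence", *SIAM J. Discrete Math.*, 8(2), 1995.
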